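# Nearly Optimal Sampling for Low Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of a matrix $A$ must be read in order to find a rank $k$ matrix $B$ with $\|A-B\|_F^2\le\|A-A_k\|_F^2+\epsilon\|A\|_F^2$. The algorithm gets the row and column weights of $A$ as advice, and describes $B$ by linear combinations of rows of $A$.

We give a non-adaptive algorithm that makes $O((k^2/\epsilon^2)\log^2(k/\epsilon))$ queries, whatever the dimensions of $A$. We prove that $\Omega(k^2/\epsilon^2)$ queries are needed for such a description, even by adaptive algorithms, when $\epsilon$ is below an absolute constant and the matrix is large. The best earlier bounds known to us are $\tilde O(k^2/\epsilon^4)$ and $\Omega(k/\epsilon)$.

With the same advice, the algorithm estimates *all* the squared singular values to within $\delta\|A\|_F^2$ using $\tilde O(1/\delta^2)$ queries. Reading a submatrix of prescribed shape requires $\Omega(1/\delta^4)$.

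In addition, we consider the unsquared error measure of Bar-Yossef (STOC 2003). For $k\ge2$, small $\epsilon$, weights known to within a factor of two, and output in CUR form, its query complexity is $\tilde\Theta(k^2/\epsilon^4)$.

## 1 Introduction

Frieze, Kannan, and Vempala [FKV98] discovered that a low rank approximation of a matrix can be computed from a sample whose size is independent of the dimensions of the matrix. The sample has to be biased towards heavy rows and columns, and the weights are supplied as "advice". The output describes a matrix $B$ of rank at most $k$ with

$$\|A-B\|_F^2\le\|A-A_k\|_F^2+\epsilon\|A\|_F^2,\tag{1}$$

where $A_k$ is a best rank $k$ approximation of $A$. This algorithm is one of the origins of randomized numerical linear algebra, and of the classical simulation of quantum recommendation systems [Tan19]. In this paper we determine the query complexity of the problem up to logarithmic factors.

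**Motivation** Bar-Yossef [Bar03] proved the first lower bounds for sampling with such advice. They show that the known algorithms are within a polynomial of optimal, and leave the polynomial open. For the guarantee (1), his bound reads $\Omega(k/\epsilon)$. The algorithm of [FKV98] reads a square submatrix of side $\mathrm{poly}(k/\epsilon)$. Later analyses reduce the side to $\tilde O(k/\epsilon^2)$, which amounts to $\tilde O(k^2/\epsilon^4)$ entries.

Reading a submatrix has a built-in cost. To compare two directions of nearly equal weight, one must see about $1/\epsilon^2$ rows, and for the same reason about $1/\epsilon^2$ columns. We show that almost none of the entries at their intersections are needed.

**Summary of contributions** Our main result (Theorem 6.2) is a sampling algorithm with a single accuracy parameter $\delta$. Given the row and column weights, it makes $O(\delta^{-2}\log^2(1/\delta))$ non-adaptive queries. With probability $9/10$ it then produces, simultaneously for every $k$:

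1. an estimate of $\sigma_k(A)^2$ with error at most $\delta\|A\|_F^2$;
2. a matrix of rank at most $k$, built from $\tilde O(1/\delta)$ rows and columns of $A$, that satisfies (1) with $\epsilon=k\delta$.

Thus the whole spectrum of $A^TA$ costs, up to logarithms, as many entries as the mean of a list of numbers. No spectral gap or condition number enters the bound. For matrices with bounded entries no advice is needed, if the error is measured against the size of the matrix (Corollary 6.3).

Taking $\delta=\epsilon/k$ solves (1) with $\tilde O(k^2/\epsilon^2)$ queries. We prove a lower bound of $\Omega(k^2/\epsilon^2)$ for small $\epsilon$ and large matrices (Theorem 7.1). It applies to every adaptive algorithm that specifies the row space of $B$ by linear combinations of rows of $A$, as [FKV98] does, however many rows are combined. The hard inputs are sign matrices, so the bound persists under exact weights and under length-squared sampling inside rows and columns.

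The error measure of [Bar03] is the more demanding

$$\|A-B\|_F\le\|A-A_k\|_F+\epsilon\|A\|_F.\tag{2}$$

Our algorithm achieves it with $\tilde O(k^2/\epsilon^4)$ queries. We show that $\Omega(k^2/\epsilon^4)$ are necessary for $k\ge2$ and small $\epsilon$, when the output is in CUR form and the only advice is row and column weights accurate to a factor of two (Theorem 7.3). With exact weights, our results place the complexity of (2) between $k^2/\epsilon^2$ and $\tilde O(k^2/\epsilon^4)$, and we do not close this gap.

**Methodology** Normalize $\|A\|_F=1$, and let $d\approx1/(\sigma_k^2+\delta)$. A square sample of side $\tilde O(1/\delta)$, which we call the *core*, is too small to decide which directions belong to the top $k$. It does locate left and right subspaces of dimension $O(d)$ that nearly contain all the candidates.

What remains is a problem about three $O(d)\times O(d)$ matrices, which must be known to relative accuracy $\delta d$. For each of them we construct an unbiased estimator that has constant relative variance and costs $O(d^2)$ queries. Averaging $(\delta d)^{-2}$ copies costs $\delta^{-2}$, independently of $d$. Two devices make this possible. The basis vectors are evaluated only through noisy unbiased estimates. The approximation given by the core is subtracted first, so that large singular values do not inflate the variance.

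The main lower bound follows the approach of [Bar03], in which hardness comes from many inputs that are similar to each other. We hide $\Theta(k^2)$ slightly biased coins in a matrix with a flat spectrum.

**Related work** The submatrix algorithm of [FKV98] was refined in [DKM06], and [DFK+99] gave a variant that reads whole rows. The side $\tilde O(k/\epsilon^2)$ quoted above results from applying projection-cost preserving sampling [CMM17, BCW20] once to the rows and once to the columns. The quantum-inspired literature [Tan19, CCH+22, BT24] treats related sampling problems. Like [FKV98], it uses row weights and sampling inside rows, whereas our algorithm uses row and column weights, as in [Bar03]. Chakrabarti et al. [CHKO26] recently showed that a nearly quartic dependence on the Frobenius norm is necessary for several of those problems.

Bhattacharjee et al. [BDD+23] and Swartworth and Woodruff [SW25] estimate eigenvalues from a principal submatrix. For symmetric $n\times n$ matrices with bounded entries, [SW25] obtains error $\epsilon n$ from $\tilde O(1/\epsilon^4)$ entries. For singular values, we obtain error $\min\{\epsilon n,\epsilon^2n^2/\sigma_k\}$ at the same cost.

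Several ingredients are borrowed. We discard oversized entries as in [BDD+23], and our first approximation is a pseudoskeleton [GTZ97]. Entrywise sparsification goes back to [AM01], and [BT24] applies it to a sampled submatrix. Unbiased covariance estimates from a few coordinates per vector appear in [GRES16]. Clipping of heavy-tailed averages follows [Cat12, Min18].

Sections 2 and 3 contain the tools and the model. Section 4 analyzes the core, and Section 5 constructs the estimators. Section 6 assembles the algorithm. Section 7 proves the lower bounds.

## 2 Preliminaries

### 2.1 Notations and conventions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A_{i*},A_{*j}$ for rows and columns. The $j$-th largest singular value is $\sigma_j(A)$, taken to be zero beyond the rank. The $j$-th largest eigenvalue of a symmetric $M$ is $\mu_j(M)$. All projections are orthogonal, and $\Pi_L$ projects onto the column space of $L$.

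The notation $x\lesssim y$ hides an absolute constant, and $\tilde O$ hides logarithmic factors. For a matrix, $M=O(x)$ means $\|M\|\lesssim x$. The four propositions of this section are variants of known facts, and are proved in Appendix A.

### 2.2 Relative perturbations

**Definition 2.1.** Let $M,M'$ be positive semidefinite. We say that $M'$ is *$(\gamma,\lambda)$-close* to $M$ if
$$-\gamma(M+\lambda I)\preceq M'-M\preceq\gamma(M+\lambda I).$$

Closeness persists when $\lambda$ grows. For $\gamma\le1/2$ it has the following immediate properties.

- Two such relations can be chained, at the price of replacing $\gamma$ by $3\gamma$.
- We have $M+\lambda I\preceq2(M'+\lambda I)$ and $|\mu_j(M')-\mu_j(M)|\le\gamma(\mu_j(M)+\lambda)$.
- If $\|C'-C\|\le\gamma\sqrt\lambda$, then $C'C'^T$ is $(2\gamma,\lambda)$-close to $CC^T$.

The *excess* of a rank $k$ projection $X$ is $\mathrm{ex}_M(X)=\sum_{j\le k}\mu_j(M)-\mathrm{Tr}(MX)$. Thus
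$$\mathrm{ex}_{FF^T}(X)=\|F-XF\|_F^2-\|F-F_k\|_F^2.$$

The first proposition is a form of projection-cost preservation (cf. [CMM17]). The second is a relative Davis–Kahan bound (cf. [DK70]).

**Proposition 2.2.** *Let $M'$ be $(\gamma,\lambda)$-close to $M$, where $\gamma\le1/6$ and $\mu_k(M)\le\lambda$. Then every rank $k$ projection $X$ satisfies $\mathrm{ex}_M(X)\le2\,\mathrm{ex}_{M'}(X)+16\gamma k\lambda$.*

**Proposition 2.3.** *Let $M'$ be $(\gamma,\lambda)$-close to $M$, where $\gamma\le1/2$, and let $\mu\ge\lambda$. Let $X'$ project onto the eigenvectors of $M'$ with eigenvalue at least $\mu$. Let $X$ project onto those of $M$ with eigenvalue at least $2\mu$. Then $\|(I-X')XM^{1/2}\|\le5\gamma\sqrt\mu$.*

### 2.3 Matrix concentration

An *$r$-row sampling matrix* for a distribution $p$ has the rows $e_{i_a}^T/\sqrt{rp_{i_a}}$, where $i_1,\dots,i_r$ are drawn independently from $p$.

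**Proposition 2.4.** *Suppose $\|M_{i*}\|^2\le3p_i$ for all $i$, and let $S$ be an $r$-row sampling matrix for $p$. Let $0<\delta\le\lambda\le1$. Then $(SM)^TSM$ is $(\sqrt{\delta/\lambda},\lambda)$-close to $M^TM$, except with probability $(32/\delta)e^{-r\delta/14}$.*

**Proposition 2.5 (Clipped averages).** *Let $M$ be a random $t\times t$ matrix with $\|\mathrm E\,MM^T\|,\|\mathrm E\,M^TM\|\le v$, and let $u\ge1$. Take $N$ independent copies, and in each replace every singular value $s$ by $\min\{s,\sqrt{vN/u}\}$. The average of the results is $\mathrm E\,M+O(\sqrt{vu/N})$, except with probability $2te^{-u}$.*

## 3 The sampling model

**Advice** *Advice* for $A\in\mathbb R^{m\times n}$ consists of a number $\Phi$ and distributions $p$ on rows and $q$ on columns, such that
$$\|A_{i*}\|^2\le\Phi p_i,\qquad\|A_{*j}\|^2\le\Phi q_j\qquad\text{for all }i,j.$$
The advice is *exact* if $\Phi=\|A\|_F^2$.

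The algorithm knows $\Phi$. A query either reads one entry of $A$, or draws an index from $p$ or $q$ and returns it together with its probability. The algorithm is *non-adaptive* if the positions it reads do not depend on the entries it has seen. Our lower bounds charge only for reading entries.

**Descriptions** The matrix $B$ is too large to be written down, so it is specified in terms of $A$. Some restriction on the specification is unavoidable, since the expression "$A_k$" takes no queries. We use the two customary formats.

A *CUR description* is an explicit matrix $\Psi$ of rank at most $k$, together with submatrices $C$ and $R$ of $A$, given by column and row indices. It represents $B=C\Psi R$.

A *row-span description* is an explicit $Y\in\mathbb R^{m\times k}$. It represents the matrix obtained by projecting the rows of $A$ onto the row space of $Y^TA$.

A CUR description yields, without further queries, a row-span description whose error is no larger. So does the output of [FKV98]. Our algorithm produces the first format, and our main lower bound holds for the second.

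## 4 The core

In Sections 4–6 we scale so that $\Phi=1$, delete indices of probability zero, and write $\sigma_j=\sigma_j(A)$. Put $a(i,j)=A_{ij}/\sqrt{p_iq_j}$. The advice condition becomes
$$\mathrm E_{j\sim q}\,a(i,j)^2\le1\ \text{ for all }i,\qquad\mathrm E_{i\sim p}\,a(i,j)^2\le1\ \text{ for all }j.\tag{3}$$

Let $\kappa$ be a sufficiently large absolute constant, and assume $\delta\le1/\kappa$. Hidden constants are independent of $\kappa$ until the proof of Theorem 6.2. Set
$$\ell=\ln(1/\delta),\qquad r=\lceil100\ell/\delta\rceil,\qquad\lambda_0=\kappa\delta,\qquad\Lambda=\{2^s\lambda_0:s=0,1,\dots\}\cap(0,1].$$

### 4.1 Removing oversized entries

Let $a^\circ(i,j)$ equal $a(i,j)$ if $a(i,j)^2\le1/\delta$, and zero otherwise. Let $A^\circ$ be the corresponding matrix. Since $|a-a^\circ|\le\sqrt\delta\,a^2$, all unit vectors $x,y$ satisfy
$$|x^T(A-A^\circ)y|\le\frac{\sqrt\delta}2\sum_{i,j}a(i,j)^2(x_i^2q_j+y_j^2p_i)\le\sqrt\delta.\tag{4}$$

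Draw rows $i_1,\dots,i_r$ from $p$ and columns $j_1,\dots,j_r$ from $q$, all independently. Let $S$ and $T^T$ be their sampling matrices. The *core* is $W=SA^\circ T$, and it costs $O(r^2)$ queries. Put $C=AT$ and $R=SA$.

Call a row $i$ *overloaded* if $\frac1r\sum_ba^\circ(i,j_b)^2>2$. Call a column $j$ overloaded if $\frac1r\sum_ba^\circ(i_b,j)^2>2$. Let $C^\circ$ be $A^\circ T$ with its overloaded rows set to zero, and let $R^\circ$ be $SA^\circ$ with its overloaded columns set to zero. Note that $C^\circ$ does not depend on $S$, and $R^\circ$ does not depend on $T$.

**Lemma 4.1.** *With probability $1-O(\delta)$ the following hold, as do their counterparts with rows and columns interchanged.*

1. *The overloaded rows have $p$-measure at most $\delta^{30}$, and none of $i_1,\dots,i_r$ is overloaded. In particular $W=SC^\circ$.*
2. *$\|C-C^\circ\|\lesssim\sqrt\delta$.*
3. *For every $\lambda\in\Lambda$ there is $\gamma\lesssim\sqrt{\delta/\lambda}$ such that $C^\circ C^{\circ T}$ is $(\gamma,\lambda)$-close to $AA^T$, and $(SM)^TSM$ is $(\gamma,\lambda)$-close to $M^TM$ for $M=[A\ \ C^\circ]$.*

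*Proof.* By (3) and the Chernoff bound, a fixed row is overloaded with probability at most $e^{-r\delta/3}\le\delta^{33}$. Markov's inequality and the independence of $S$ and $T$ give Part 1.

Apply Proposition 2.4 to $(A-A^\circ)^T$ with $\lambda=\delta$. With (4), this gives $\|(A-A^\circ)T\|^2\le3\delta$. Row $i$ of $A^\circ T$ has squared norm at most $p_i/\delta$, so $\|A^\circ T-C^\circ\|_F^2\le\delta^{29}$. Part 2 follows.

Proposition 2.4, applied to $A^T$, shows that $CC^T$ is close to $AA^T$. Part 2 transfers this to $C^\circ$. Finally, condition on $T$. Row $i$ of $M$ has squared norm at most $3p_i$, so Proposition 2.4 applies to $M$. Each of the $O(\ell)$ applications fails with probability $O(\delta^6)$. ∎

From now on we fix a core with these properties. Since $\lambda\ge\kappa\delta$, we may assume that $\gamma$ is below any absolute constant that we need. Restricting Part 3 to the second block of $M$ shows that
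$$W^TW\text{ is }(\gamma,\lambda)\text{-close to }C^{\circ T}C^\circ.\tag{5}$$

### 4.2 Candidate subspaces

Fix $\lambda\in\Lambda$. Let $U\Sigma V^T$ be the part of the singular value decomposition of $W$ with singular values at least $\sqrt\lambda$, and let $t$ be its rank. Every row and column of $W$ has squared norm at most $2/r$, so $t\le2/\lambda$. Define
$$L=C^\circ V\Sigma^{-1},\qquad Z=R^{\circ T}U\Sigma^{-1},\qquad G_L=L^TL,\qquad G_Z=Z^TZ.$$
If $t=0$, products through these empty matrices are zero.

**Lemma 4.2.**

1. *The eigenvalues of $G_L$ and $G_Z$ lie in $[1/2,2]$.*
2. *$\|A-L\Sigma Z^T\|\lesssim\sqrt\lambda$.*
3. *If $\sigma_j^2\ge4\lambda$, then $\sigma_j(\Pi_LA\Pi_Z)^2\ge\sigma_j^2-O(\delta)$.*

*Proof.* Evaluating (5) at $V\Sigma^{-1}x$ gives $\big|\|x\|^2-\|Lx\|^2\big|\le\gamma(\|Lx\|^2+\|x\|^2)$. This proves Part 1 for $G_L$, and $G_Z$ is handled in the same way. Evaluating (5) at vectors orthogonal to $V$ gives
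$$\|C^\circ(I-VV^T)\|\lesssim\sqrt\lambda.\tag{6}$$

For Part 2, note that Lemma 4.1 gives
$$\|(C^\circ C^{\circ T}+\lambda I)^{-1/2}A\|\le\sqrt2.\tag{7}$$
Hence $\Gamma=C^{\circ T}(C^\circ C^{\circ T}+\lambda I)^{-1}A$ satisfies $\|\Gamma\|\le\sqrt2$ and $\|A-C^\circ\Gamma\|\le\sqrt{2\lambda}$. Evaluate the second relation of Lemma 4.1(3) at the vectors $(x,-\Gamma x)$. This gives $\|SA-W\Gamma\|\lesssim\sqrt\lambda$, so $R^\circ=W\Gamma+O(\sqrt\lambda)$. By Part 1 and (6),
$$L\Sigma Z^T=LU^TR^\circ=C^\circ VV^T\Gamma+O(\sqrt\lambda)=A+O(\sqrt\lambda).$$

For Part 3, let $X_1$ and $X_2$ project onto the left and the right singular vectors of $C^\circ$ whose squared singular values are at least $2\lambda$. Let $A_+$ be the part of $A$ with squared singular values at least $4\lambda$.

Proposition 2.3, applied to (5) with $\mu=\lambda$, gives $\|(I-VV^T)X_2\|\lesssim\gamma$. The columns of $C^\circ VV^TX_2$ lie in the column space of $L$. So by (6),
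$$\|(I-\Pi_L)C^\circ X_2\|\lesssim\gamma\sqrt\lambda\lesssim\sqrt\delta.$$
A second application, to $AA^T$ and $C^\circ C^{\circ T}$ with $\mu=2\lambda$, gives $\|(I-X_1)A_+\|\lesssim\sqrt\delta$. Moreover $X_1A_+=(C^\circ X_2)(C^\circ X_2)^\dagger A_+$, where $\dagger$ denotes the pseudoinverse, and $\|(C^\circ X_2)^\dagger A_+\|\le\sqrt3$ by (7). Combining these bounds, and repeating the argument for $A^T$, we get
$$\|(I-\Pi_L)A_+\|\lesssim\sqrt\delta,\qquad\|A_+(I-\Pi_Z)\|\lesssim\sqrt\delta.\tag{8}$$

Now let $U_j\Sigma_jV_j^T$ consist of the top $j$ singular triples of $A$. Put $E_L=(I-\Pi_L)U_j$ and $E_Z=(I-\Pi_Z)V_j$. Then
$$U_j^T\Pi_LA\Pi_ZV_j=\Sigma_j-E_L^TE_L\Sigma_j-\Sigma_jE_Z^TE_Z+E_L^TAE_Z.$$
By (8), $\|E_L\Sigma_j\|\lesssim\sqrt\delta$ and $\|E_L\|\lesssim\sqrt\delta/\sigma_j$, and likewise for $E_Z$. By Part 2, $\|(I-\Pi_L)A\|\lesssim\sqrt\lambda\le\sigma_j$. Each of the last three terms is therefore $O(\delta/\sigma_j)$. Thus $\sigma_j(\Pi_LA\Pi_Z)\ge\sigma_j-O(\delta/\sigma_j)$, which implies Part 3. ∎

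## 5 Estimation inside the candidate subspaces

Keep $\lambda$ fixed, and put $d=\lceil1/\lambda\rceil$ and $\eta=\delta/\lambda$. We have $\Pi_LA\Pi_Z=LKZ^T$, where
$$K=\Sigma+G_L^{-1}DG_Z^{-1},\qquad D=L^T(A-L\Sigma Z^T)Z.\tag{9}$$
Lemma 4.2 gives $\|D\|\lesssim\sqrt\lambda$. In this section we estimate $G_L$, $G_Z$, and $D$.

Define the *features* $f(i)=L_{i*}^T/\sqrt{p_i}$ and $g(j)=Z_{j*}^T/\sqrt{q_j}$. For independent $i\sim p$ and $j\sim q$,
$$G_L=\mathrm E\,ff^T,\qquad G_Z=\mathrm E\,gg^T,\qquad D=\mathrm E\big[f\,(a(i,j)-f^T\Sigma g)\,g^T\big].$$
Computing one feature exactly takes $r$ queries, which is too many. We use an estimate that takes $d$.

### 5.1 Noisy features

Let $c(i,b)=a^\circ(i,j_b)$ if row $i$ is not overloaded, and $c(i,b)=0$ otherwise. Let $v_b=\sqrt r\,V_{b*}^T$. Then $\Sigma f(i)=\frac1r\sum_bc(i,b)v_b$. A *noisy feature* of row $i$ is
$$\hat f=\Sigma^{-1}\frac1d\sum_{s=1}^dc(i,b_s)\,v_{b_s},$$
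where $b_1,\dots,b_d$ are fresh independent uniform elements of $\{1,\dots,r\}$. Noisy features $\hat g$ of columns are defined symmetrically.

The algorithm cannot tell whether $i$ is overloaded, and uses $a^\circ(i,j_b)$ in place of $c(i,b)$. It will draw $O(\ell^2/\delta^2)$ indices altogether. By Lemma 4.1(1), the substitution changes anything only with probability $O(\delta)$. We charge this to the failure probability and analyze $\hat f$ as defined.

**Lemma 5.1.** *Let $i\sim p$ and $\xi=\Sigma(\hat f-f(i))$. Then $\mathrm E[\xi\mid i]=0$, and:*

1. *for every $i$, $\ \mathrm E[\|\Sigma\hat f\|^2\mid i]\le6$ and $\mathrm E[\|\hat f\|^2\mid i]\le6/\lambda$;*
2. *$\mathrm E\,\xi\xi^T\preceq\lambda I$ and $\mathrm E\,\hat f\hat f^T\preceq3I$.*

*The same holds for columns.*

*Proof.* We have $\frac1r\sum_bv_bv_b^T=I$. Since $V=W^TU\Sigma^{-1}$, we also have $\|v_b\|^2\le r\|W_{*b}\|^2/\lambda\le2/\lambda$.

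Every row satisfies $\frac1r\sum_bc(i,b)^2\le2$. Hence $\|\Sigma f(i)\|^2\le2$ and $\mathrm E[\|\xi\|^2\mid i]\le4/(d\lambda)\le4$, which gives Part 1. By (3),
$$\mathrm E\,\xi\xi^T\preceq\frac1{dr}\sum_b\mathrm E_i[c(i,b)^2]\,v_bv_b^T\preceq\lambda I.$$
Consequently $\mathrm E\,\hat f\hat f^T\preceq G_L+\lambda\Sigma^{-2}\preceq3I$. ∎

### 5.2 The estimators

**Lemma 5.2.** *With $O(\ell/\delta^2)$ non-adaptive queries one can compute symmetric matrices $\hat G_L,\hat G_Z$ and a matrix $\hat D$ such that, with probability $1-O(\delta^9)$,*
$$\|\hat G_L-G_L\|\lesssim\eta,\qquad\|\hat G_Z-G_Z\|\lesssim\eta,\qquad\|\hat D-D\|\lesssim\eta\sqrt\lambda.$$

*Proof.* We use Proposition 2.5 throughout, with $u=10\ell$.

**The Gram matrices.** Draw $i\sim p$ and two conditionally independent noisy features $\hat f,\hat f'$ of row $i$. The matrix $M=\hat f\hat f'^T$ has mean $G_L$. By Lemma 5.1, both $\mathrm E\,MM^T$ and $\mathrm E\,M^TM$ have norm at most $18/\lambda$. A clipped average of $\lceil\ell\lambda/\delta^2\rceil$ copies therefore has error $O(\eta)$, and symmetrizing it does not increase the error. Each copy costs $O(d)$ queries. We treat $G_Z$ in the same way.

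**The matrix $D$.** A *row sample* $\omega=(i,\hat f,\hat f')$ is drawn as above. A *column sample* $\chi=(j,\hat g,\hat g')$ is drawn likewise. Put
$$\rho(\omega,\chi)=a(i,j)-\hat f'^T\Sigma\hat g',\qquad h(\omega,\chi)=\rho(\omega,\chi)\,\hat f\hat g^T.$$
Then $\mathrm E\,h=D$. Draw $d$ row samples and $d$ column samples, all independent, and let
$$M=\frac1{d^2}\sum_{\alpha,\beta=1}^dh(\omega_\alpha,\chi_\beta).$$
Computing $M$ takes $O(d^2)$ queries.

Write $h_1(\omega)=\mathrm E_\chi h$ and $h_2(\chi)=\mathrm E_\omega h$. Grouping the terms of $MM^T$ according to which samples coincide gives
$$\mathrm E\,MM^T\preceq DD^T+\frac1d\,\mathrm E\,h_1h_1^T+\frac1d\,\mathrm E\,h_2h_2^T+\frac1{d^2}\,\mathrm E\,hh^T.\tag{10}$$
The analogous inequality holds for $\mathrm E\,M^TM$.

We first bound the terms involving $h_1$. Let $N=A-L\Sigma Z^T$ and $\xi'=\Sigma(\hat f'-f(i))$. Then $h_1=\hat fy^T$, where
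$$y=\frac{Z^TA_{i*}^T}{\sqrt{p_i}}-G_Z\Sigma\hat f'=\frac{Z^TN_{i*}^T}{\sqrt{p_i}}-G_Z\xi'.$$
The first expression shows that $\mathrm E[\|y\|^2\mid i]\lesssim1$ for every $i$. The second, with Lemmas 4.2 and 5.1, shows that
$$\mathrm E\,yy^T=Z^TN^TNZ+G_Z\,\mathrm E[\xi'\xi'^T]\,G_Z=O(\lambda).$$
Given $i$, the vectors $\hat f$ and $y$ are independent. Therefore
$$\mathrm E\,h_1h_1^T=\mathrm E\,\|y\|^2\hat f\hat f^T=O(1),\qquad\mathrm E\,h_1^Th_1=\mathrm E\,\|\hat f\|^2yy^T=O(1).$$
By symmetry, the same bounds hold for $h_2$.

For the last term of (10), Lemma 5.1 and (3) give, for every $i$,
$$\mathrm E[\rho^2\mid i]\le2+2\,\|\mathrm E\,\hat g'\hat g'^T\|\cdot\mathrm E[\|\Sigma\hat f'\|^2\mid i]\lesssim1.$$
Given $(i,j)$, the quantities $\rho$, $\hat f$, and $\hat g$ are independent. Hence $\mathrm E\,hh^T=\mathrm E[\rho^2\|\hat g\|^2\hat f\hat f^T]=O(1/\lambda)$. Symmetrically, $\mathrm E\,h^Th=O(1/\lambda)$.

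Thus both second moments of $M$ are $O(\lambda)$. A clipped average of $\lceil\ell/\eta^2\rceil$ copies has error $O(\eta\sqrt\lambda)$, and costs $O(d^2\ell/\eta^2)=O(\ell/\delta^2)$ queries. ∎

## 6 The algorithm

The algorithm finishes with a rank $k$ truncation in the estimated inner products. The next lemma shows that the resulting loss is governed by the $k$-th singular value, however large the first one is.

**Lemma 6.1.** *Let $F,\hat F$ be $t\times t$ matrices with $\sigma_k(F)^2\lesssim\lambda$ and $\|\hat F-F\|\lesssim\eta\sqrt\lambda$. Let $P,Q$ be symmetric with $\|P-I\|,\|Q-I\|\lesssim\eta$, where $\eta$ is sufficiently small. Put*
$$B_0=P^{-1/2}\big(P^{1/2}\hat FQ^{1/2}\big)_k\,Q^{-1/2}.$$
*Then $\|\hat F-B_0\|\lesssim\sqrt\lambda$ and $\|F-B_0\|_F^2\le\|F-F_k\|_F^2+O(\eta k\lambda)$.*

*Proof.* If $k\ge t$, then $B_0=\hat F$ and both claims are clear, so assume $k<t$. The first claim holds because $\sigma_{k+1}(P^{1/2}\hat FQ^{1/2})\lesssim\sqrt\lambda$.

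Let $F'=\hat FQ^{1/2}$, and let $X$ project onto the top $k$ right singular vectors of $P^{1/2}F'$. Then $B_0=F'XQ^{-1/2}$. Let $\Pi$ be a rank $k$ projection whose range contains the columns of $B_0$. We apply Proposition 2.2 twice, with a constant multiple of $\lambda$.

First, $X$ has zero excess for $F'^TPF'$, which is $(O(\eta),\lambda)$-close to $F'^TF'$. Since $\|F'-\Pi F'\|_F\le\|F'-F'X\|_F$, we obtain
$$\mathrm{ex}_{F'F'^T}(\Pi)\le\mathrm{ex}_{F'^TF'}(X)\lesssim\eta k\lambda.$$
Second, $F'F'^T=\hat FQ\hat F^T$ is $(O(\eta),\lambda)$-close to $FF^T$. Hence $\mathrm{ex}_{FF^T}(\Pi)\lesssim\eta k\lambda$.

We have $\|F-B_0\|_F^2=\|F-\Pi F\|_F^2+\|\Pi(F-B_0)\|_F^2$, so it remains to bound the last term. The definition of $B_0$ gives $B_0^TP(\hat F-B_0)=0$. Either $B_0$ has rank $k$ or it equals $\hat F$, and in both cases $\Pi P(\hat F-B_0)=0$. Thus
$$\Pi(F-B_0)=\Pi(F-\hat F)+\Pi(I-P)(\hat F-B_0)=O(\eta\sqrt\lambda).$$
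This matrix has rank at most $k$, so its squared Frobenius norm is $O(\eta^2k\lambda)$. ∎

**Theorem 6.2 (Main theorem).** *For every $0<\delta\le1/2$ there is a non-adaptive algorithm that makes $O(\delta^{-2}\log^2(1/\delta))$ queries to a real matrix $A$ with advice $(\Phi,p,q)$, and has the following guarantee. With probability at least $9/10$, simultaneously for all $k\ge1$, it produces a number $s_k\ge0$ and a CUR description of a matrix $B$ of rank at most $k$ such that*
$$|s_k^2-\sigma_k(A)^2|\le\delta\Phi,\qquad\|A-B\|_F^2\le\|A-A_k\|_F^2+k\delta\Phi.$$
*The description uses $O(\delta^{-1}\log(1/\delta))$ rows and columns.*

*Proof.* We prove the bounds with $O(\delta)$ in place of $\delta$ and failure probability $O(\delta)$. Dividing $\delta$ by an absolute constant then gives the statement.

The algorithm reads the core and runs Lemma 5.2 for every $\lambda\in\Lambda$. This takes $O(r^2+|\Lambda|\ell/\delta^2)=O(\ell^2/\delta^2)$ queries. Assume that all these steps succeed. Given $k$, the algorithm proceeds without further queries.

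1. Let $\lambda$ be the largest element of $\Lambda$ that is at most $\max\{\lambda_0,\sigma_k(W)^2/8\}$.
2. At this level, compute $\hat K=\Sigma+\hat G_L^{-1}\hat D\hat G_Z^{-1}$.
3. Find a matrix $X$ of rank at most $k$ that minimizes $\|\hat G_L^{1/2}(\hat K-X)\hat G_Z^{1/2}\|_F$.
4. Output $s_k=\sigma_k(\hat G_L^{1/2}\hat K\hat G_Z^{1/2})$ and $B=C\Psi R$, where $\Psi=V\Sigma^{-1}X\Sigma^{-1}U^T$.

The matrices $C$ and $R$ consist of rescaled columns and rows of $A$. The scale factors are known and can be absorbed into $\Psi$.

**The choice of level.** Lemma 4.1 and (5), at level $\lambda_0$, give $|\sigma_k(W)^2-\sigma_k^2|\le(\sigma_k^2+\lambda_0)/2$. It follows that $\sigma_k^2\le33\lambda$, and that either $\lambda=\lambda_0$ or $\sigma_k^2\ge4\lambda$.

Let $F=G_L^{1/2}KG_Z^{1/2}$, which is $\Pi_LA\Pi_Z$ written in orthonormal bases. Every $j\le k$ satisfies either $\sigma_j^2\ge4\lambda$ or $\sigma_j^2<4\lambda_0$. So Lemma 4.2(3) yields
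$$\sigma_j^2-O(\delta)\le\sigma_j(F)^2\le\sigma_j^2\qquad(j\le k).\tag{11}$$

**The small problem.** By (9) and Lemma 5.2, $\|\hat K-K\|\lesssim\eta\sqrt\lambda$. Since $\eta\le1/\kappa$, Lemma 6.1 applies with
$$\hat F=G_L^{1/2}\hat KG_Z^{1/2},\qquad P=G_L^{-1/2}\hat G_LG_L^{-1/2},\qquad Q=G_Z^{-1/2}\hat G_ZG_Z^{-1/2}.$$
In these coordinates $B_0=G_L^{1/2}XG_Z^{1/2}$, and
$$s_k=\sigma_k(P^{1/2}\hat FQ^{1/2})=\sigma_k(F)+O(\eta\sqrt\lambda).$$
Recall that $\eta\lambda=\delta$. With (11) we get $|s_k^2-\sigma_k^2|\lesssim\delta$. Also, the matrix $B^\circ=LXZ^T=C^\circ\Psi R^\circ$ satisfies
$$\|A-B^\circ\|_F^2=\|A\|_F^2-\|F\|_F^2+\|F-B_0\|_F^2\le\|A-A_k\|_F^2+O(k\delta).$$

**Restoring the discarded entries.** Write $e(B')=\|A-B'\|_F^2-\|A-A_k\|_F^2$. If $B'-\Delta$ has rank at most $k$, then $e(B'-\Delta)\ge0$, and the parallelogram law gives
$$e(B'+\Delta)\le2e(B')+2\|\Delta\|_F^2.\tag{12}$$

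Both $X-\hat K$ and $\hat K-\Sigma$ are $O(\sqrt\lambda)$, so $\Sigma^{-1}X$ and $X\Sigma^{-1}$ are $O(1)$. Lemma 4.1(2) gives $CV\Sigma^{-1}=L+O(1)=O(1)$. Therefore
$$\Delta_1=(C-C^\circ)\Psi R^\circ\qquad\text{and}\qquad\Delta_2=C\Psi(R-R^\circ)$$
have rank at most $k$ and norm $O(\sqrt\delta)$. Apply (12) to $(B^\circ,\Delta_1)$ and then to $(C\Psi R^\circ,\Delta_2)$. In both cases $B'-\Delta$ factors through $\Psi$. We conclude that $e(B)\lesssim k\delta$. ∎

The algorithm is also efficient. If a singular value decomposition of an $s\times s$ matrix is charged $O(s^3)$ operations, it uses $\tilde O(\delta^{-3})$ arithmetic operations for a given $k$.

**Corollary 6.3.** *Let $0<\epsilon,\delta\le1/2$. Each of the following can be done with probability $9/10$.*

1. *Given advice with $\Phi=O(\|A\|_F^2)$, achieve (1) with $O((k^2/\epsilon^2)\log^2(k/\epsilon))$ queries, or (2) with $O((k^2/\epsilon^4)\log^2(k/\epsilon))$ queries.*
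2. *Given no advice and $A\in[-1,1]^{m\times n}$, estimate all squared singular values to within $\delta mn$ with $O(\delta^{-2}\log^2(1/\delta))$ queries.*

*Proof.* For Part 1, take $\delta$ proportional to $\epsilon/k$ or to $\epsilon^2/k$. For Part 2, the uniform distributions are valid advice with $\Phi=mn$. ∎

## 7 Lower bounds

For a matrix with entries $\pm1$, all length-squared distributions are uniform and all row and column norms are known in advance. The first two bounds of this section use such matrices, so they hold in the presence of all this advice.

### 7.1 Low rank approximation

**Theorem 7.1.** *There is an absolute constant $c>0$ such that for every $k\ge1$ and $0<\epsilon\le c$, the following holds for some $n=\mathrm{poly}(k/\epsilon)$. Suppose that on every $A\in\{\pm1\}^{n\times n}$, an algorithm outputs with probability at least $2/3$ a row-span description satisfying (1). Then it reads $\Omega(k^2/\epsilon^2)$ entries in the worst case.*

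*Proof.* Let the algorithm read at most $\nu$ entries, all distinct. We may assume $\nu\le k^2/\epsilon^2$.

**1. The inputs.** Let $b$ be the least power of two with $b\ge\max\{2k,b_0\}$, where $b_0$ is a large absolute constant. Thus $b/k=O(1)$. Choose $\gamma\in[1000\epsilon b/k,\,2000\epsilon b/k]$ with $1/\gamma$ an integer. If $c$ is small enough, then $45\gamma\le1/125$. Let $s$ be the least multiple of $4/\gamma$ with $s\ge10^4k^4/\epsilon^4$, and let $n=bs$.

Let $H$ be a $b\times b$ Hadamard matrix, let $\Xi$ be a uniformly random $b\times b$ sign matrix, and put $M=(H+\gamma\Xi)/2$. Divide the rows and the columns of $A$ into $b$ groups of size $s$. For a row in group $x$, fill its entries in column group $y$ with a uniformly random sign string whose average is exactly $M_{xy}$. These strings are independent given $\Xi$.

Let $J$ be the $n\times b$ matrix of normalized group indicators, and let $\bar A=AJJ^T=sJMJ^T$. Given $\Xi$, the rows of $N=A-\bar A$ are independent and centered, with squared norm at most $n$ and covariance at most $2I$. Hence $\mathrm E\|N\|^4\le\mathrm E\|NN^T\|_F^2\le3n^3$. With probability $0.99$ we therefore have $\|N\|\le5n^{3/4}$. In that case every projection $\Pi$ of rank at most $k$ satisfies
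$$\big|\|A\Pi\|_F^2-\|\bar A\Pi\|_F^2\big|\le10\sqrt k\,n^{7/4}\le\epsilon n^2.\tag{13}$$

**2. The best subspace depends on $\Xi$.** We have
$$\frac4bM^TM=I+\gamma\Delta+\frac{\gamma^2}b\,\Xi^T\Xi,\qquad\text{where }\Delta=\frac{H^T\Xi+\Xi^TH}b.\tag{14}$$
The trace of $\Delta$ has mean $0$ and variance $4$. The quantity $\|\Delta\|_F^2=2b+2\,\mathrm{Tr}((H^T\Xi)^2)/b^2$ has mean $2b+2$ and variance at most $8$. Also, $\|\Xi\|/\sqrt b$ tends to $2$ in probability as $b$ grows [YBK88]. So for large $b_0$, with probability $0.99$,
$$\|\Xi\|\le3\sqrt b,\qquad\|\Delta\|\le6,\qquad|\mathrm{Tr}\,\Delta|\le\sqrt b,\qquad\|\Delta\|_F^2\ge b.\tag{15}$$

Under (15), the traceless part of $\Delta$ has norm at most $7$ and squared Frobenius norm at least $b/2$. Its positive eigenvalues therefore sum to at least $b/28$. The sum of its top $j$ eigenvalues is concave in $j$ and vanishes at $j=0$ and $j=b$. Since $k\le b/2$, this sum is at least $k/28$ at $j=k$. Consequently
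$$\sum_{j\le k}\mu_j(\Delta)\ge\frac k{28}-\frac k{\sqrt b}\ge\frac k{30}.\tag{16}$$

**3. A correct output is correlated with $\Xi$.** From the output $Y$ alone, choose a $k$-dimensional subspace $\mathcal U\subseteq\mathbb R^b$ that contains the columns of $J^TY$. Let $\hat X$ project onto $H^T\mathcal U$. Suppose that (13) and (15) hold, and that the output is correct.

We have $2M^T=(I+\Gamma)H^T$, where $\Gamma=\gamma\Xi^TH/b$ has norm at most $3\gamma$. So the projection $X$ onto $M^T\mathcal U$ has rank $k$, and $\|X-\hat X\|\le3\gamma$.

Let $\Pi$ project onto the column space of $A^TY$. Since $J^TA^TY=sM^TJ^TY$, we have $J^T\Pi J\preceq X$. Since $\bar A=AJJ^T$, we have $\|A_k\|_F\ge\|\bar A_k\|_F$. Correctness and (13) now give
$$s^2\,\mathrm{Tr}(M^TMX)\ge\|\bar A\Pi\|_F^2\ge s^2\sum_{j\le k}\mu_j(M^TM)-2\epsilon n^2.$$
Substituting (14) and (16) yields $\mathrm{Tr}(\Delta X)\ge k/30-9\gamma k-8\epsilon b/\gamma$. Replacing $X$ by $\hat X$ loses at most $36\gamma k$. By the choice of $\gamma$, the event
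$$\mathcal E=\{\mathrm{Tr}(\Delta\hat X)\ge k/60\}$$
occurs. Thus $\mathcal E$ has probability at least $2/3-0.02$.

**4. Abundance.** For a fixed $\hat X$, we have $\mathrm{Tr}(\Delta\hat X)=2\langle H\hat X,\Xi\rangle/b$ and $\|H\hat X\|_F^2=kb$. By Hoeffding's inequality, $\mathcal E$ has probability at most $e^{-kb/28800}$ whenever the output is independent of $\Xi$.

**5. Similarity.** Consider answering each query by an independent sign with mean $M_{xy}$. This changes the joint law of $\Xi$ and the transcript by at most $\nu^2/(s-\nu)<0.01$ in statistical distance. So $\mathcal E$ still has probability at least $1/2$.

Compare this with the experiment in which the answers have mean $H_{xy}/2$. There the output is independent of $\Xi$. Each answer contributes at most $\gamma^2/3$ nats to the Kullback–Leibler divergence between the two experiments. The chain rule and data processing give
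$$\frac{\nu\gamma^2}3\ge\frac12\cdot\frac{kb}{28800}-\ln2.$$
For large $b_0$ this implies $\nu=\Omega(kb/\gamma^2)=\Omega(k^2/\epsilon^2)$. ∎

### 7.2 Singular values

**Theorem 7.2.** *Let $0<\delta\le1/24$, and let $n$ be even and sufficiently large in terms of $\delta$. Suppose that on every $A\in\{\pm1\}^{n\times n}$, an algorithm estimates $\sigma_1(A)^2$ to within $\delta n^2$ with probability at least $2/3$. If its queries always lie in at most $s_1$ rows and $s_2$ columns, then $s_1,s_2=\Omega(1/\delta^2)$.*

In particular, $\Omega(1/\delta^2)$ queries are necessary, and an algorithm that reads a full $s_1\times s_2$ submatrix makes $\Omega(1/\delta^4)$ queries.

*Proof.* Fix two orthogonal sign vectors. Let each row independently equal the first with probability $\pi$, and the second otherwise. For $\pi\in\{2/3,\,2/3+4\delta\}$ and large $n$, we have $|\sigma_1(A)^2-\pi n^2|\le\delta n^2/2$ with probability $0.99$. The algorithm therefore distinguishes the two values of $\pi$. Each new row contributes $O(\delta^2)$ to the divergence between the transcripts, so $s_1=\Omega(1/\delta^2)$. Transposing the input gives the bound on $s_2$. ∎

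### 7.3 The unsquared error measure

Here the advice is that of Section 3, with no sampling inside rows or columns.

**Theorem 7.3.** *Let $k\ge2$ and $0<\epsilon\le1/10$. Suppose that on every matrix and every advice with $\Phi\le2\|A\|_F^2$, an algorithm outputs with probability at least $2/3$ a CUR description satisfying (2). Then it reads $\Omega(k^2/\epsilon^4)$ entries in the worst case.*

*Proof.* Let $n=\lfloor(k-1)/(10\epsilon^2)\rfloor$, so that $n\ge4k$. Choose $k-1$ disjoint ordered pairs of rows and $k-1$ disjoint ordered pairs of columns, uniformly at random. For the $c$-th pair $(i,i')$ of rows put $u_c=(e_i-e_{i'})/\sqrt2$, and define $v_c$ likewise from the $c$-th pair of columns. With independent uniform signs $\zeta_c$, let
$$A=\mathbf 1\mathbf 1^T+\sqrt{2n}\sum_{c<k}\zeta_cu_cv_c^T.$$

This matrix has rank $k$, and every row and column has squared norm $n$ or $2n$. Hence the uniform distributions with $\Phi=2n^2$ are admissible advice for all these inputs. A correct output satisfies $\|A-B\|_F^2\le2\epsilon^2n^2$.

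Call $c$ *bad* if $|u_c^T(A-B)v_c|\ge\sqrt{2n}$. The matrices $u_cv_c^T$ are orthonormal, so a correct output has at most $\epsilon^2n\le(k-1)/10$ bad indices. The expected fraction of bad indices is thus at most $1/3+1/10<0.45$.

Suppose the algorithm reads at most $n^2/160$ entries. Fix $c$, and run the algorithm on $A$ with the $c$-th term removed. Given the other terms, each query falls in the support of $u_cv_c^T$ with probability at most $(2/(n-2k))^2\le16/n^2$. So with probability at least $0.9$ no query does. In that case the run on $A$ is identical, for both values of $\zeta_c$.

Write the output as $B=A\Psi'A$, where $\Psi'$ is $\Psi$ padded with zeros. Then $u_c^TBv_c=2n\,v_c^T\Psi'u_c$ does not depend on $\zeta_c$, whereas $u_c^TAv_c=\zeta_c\sqrt{2n}$. So $c$ is bad for at least one of the two signs. Each index is therefore bad with probability at least $0.45$, a contradiction. ∎

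## A Some proofs

### A.1 Relative perturbations

In both proofs let $D=(M+\lambda I)^{1/2}$. Closeness means that $M'-M=DED$ for some $E$ with $\|E\|\le\gamma$.

*Proof of Proposition 2.2.* Work in an eigenbasis of $M$. Write $\mu_i=\mu_i(M)$ and $e=\mathrm{ex}_M(X)$, and let $P$ project onto the first $k$ coordinates. Since $\mathrm{Tr}\,X=k$,
$$e=\sum_{i\le k}(\mu_i-\mu_k)(1-X_{ii})+\sum_{i>k}(\mu_k-\mu_i)X_{ii}.$$
All terms are non-negative. Hence
$$\alpha:=\|DP(I-X)\|_F^2=\sum_{i\le k}(\mu_i+\lambda)(1-X_{ii})\le e+2k\lambda.$$

We bound the nuclear norm of $D(P-X)D$ block by block, using $\|D(I-P)\|^2\le2\lambda$. The upper diagonal block is positive semidefinite with trace $\alpha$. The lower one is negative semidefinite with trace at least $-2k\lambda$. The off-diagonal block $DP(I-X)(I-P)D$ has rank at most $k$ and Frobenius norm at most $\sqrt{2\lambda\alpha}$. Its nuclear norm is thus at most $\sqrt{2k\lambda\alpha}\le e+2k\lambda$, and the same holds for its transpose.

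The total is at most $3e+8k\lambda$. Therefore
$$e=\mathrm{Tr}\,M(P-X)\le\mathrm{Tr}\,M'(P-X)+\gamma(3e+8k\lambda)\le\mathrm{ex}_{M'}(X)+\frac e2+8\gamma k\lambda.\qquad∎$$

*Proof of Proposition 2.3.* Let $N=(I-X')XM^{1/2}$, and take negative powers of $M$ on the range of $X$. Substituting $M=M'-DED$ in $N=(I-X')M\,M^{-1/2}X$ gives
$$N=M'(I-X')\,N\,M^{-1}X-(I-X')D\,E\,DM^{-1/2}X.$$
The first term has norm at most $\|N\|/2$. For the second, $D^2\preceq2(M'+\lambda I)$ gives $\|(I-X')D\|^2\le4\mu$, and we have $\|DM^{-1/2}X\|^2\le3/2$. Hence $\|N\|\le4\sqrt{3/2}\,\gamma\sqrt\mu\le5\gamma\sqrt\mu$. ∎

### A.2 Matrix concentration

We use two forms of the matrix Bernstein inequality [Tro15, Chapters 6 and 7]. Let $X_1,\dots,X_N$ be independent centered matrices of norm at most $\beta$, and put
$$\psi(x)=\exp\left(-\frac{x^2/2}{w+\beta x/3}\right).$$

1. If the $X_a$ are $t\times t$ and $\|\sum\mathrm E\,X_aX_a^T\|,\|\sum\mathrm E\,X_a^TX_a\|\le w$, then $\Pr(\|\sum X_a\|\ge x)\le2t\,\psi(x)$.
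2. If the $X_a$ are symmetric, $\sum\mathrm E\,X_a^2\preceq V$, and $w=\|V\|$, then $\Pr(\|\sum X_a\|\ge x)\le8(\mathrm{Tr}\,V/w)\,\psi(x)$ for $x\ge\sqrt w+\beta/3$.

*Proof of Proposition 2.4.* We may assume $r\delta\ge48$, since otherwise the stated bound exceeds one. For $i\sim p$, let $z=(M^TM+\lambda I)^{-1/2}M_{i*}^T/\sqrt{p_i}$. Then $\|z\|^2\le3/\lambda$ and $G=\mathrm E\,zz^T\preceq I$.

We apply the second inequality to $X_a=(z_az_a^T-G)/r$, with
$$\beta=\frac3{\lambda r},\qquad V=\beta(G+e_1e_1^T),\qquad x=\sqrt{\delta/\lambda}.$$
Here $\beta\le w\le2\beta$ and $\mathrm{Tr}\,V/w\le4/\delta$. The condition on $x$ holds because $r\delta\ge48$, and $\psi(x)\le e^{-r\delta/14}$. ∎

*Proof of Proposition 2.5.* Let $\tau=\sqrt{vN/u}$, and let $\bar M$ be the clipped version of $M$. Since $(s-\tau)_+\le s^2/(4\tau)$, the singular value decomposition of $M$ gives, for unit vectors $x,y$,
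$$|x^T(M-\bar M)y|\le\frac{x^TMM^Tx+y^TM^TMy}{8\tau}.$$
Hence $\|\mathrm E\,M-\mathrm E\,\bar M\|\le v/(4\tau)\lesssim\sqrt{vu/N}$. Clipping does not increase either second moment. The first inequality, with $\beta=2\tau/N$ and $w=v/N$, bounds the deviation of the average from $\mathrm E\,\bar M$ by $O(\sqrt{vu/N})$, except with probability $2te^{-u}$. ∎
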